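\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sep}{sep}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}

\title{A short proof of the residual bounds for the cross-product free
Jacobi--Davidson GSVD method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Jia bound the error of an approximate generalized singular value in
terms of a residual norm. Their theorem concerns a regular matrix pair $(A,B)$
with at least one finite nonzero generalized singular value, and approximations
whose left vectors are the normalized nonzero images of the right vector under
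$A$ and $B$. It consists of three bounds separated by two thresholds. A short
proof is given: after a change of variable the thresholds are midpoints, and
the three bounds are one nearest point inequality on $[0,1]$. The proof also
removes from the bounds a factor that is at least one, and each resulting bound
is attained. The companion theorem on the accuracy of the inner iterations is
shown to follow, under its original hypotheses and in a stronger form, from
the fact that an orthogonal projector does not increase lengths.
\end{abstract}

\noindent\textbf{Key words.} Generalized singular value decomposition,
residual bound, Jacobi--Davidson method, inner iteration, outer iteration

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 15A18, 15A42

\section{Introduction}\label{sec:intro}

The generalized singular value decomposition (GSVD), due to Van Loan \cite{VL}
and to Paige and Saunders \cite{PS}, diagonalizes two matrices at once. For
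large matrices only a few of its components are computed, by an iteration that
stops when a residual is small. One then needs to know what the residual says
about the error.

Let $A\in\mathbb{R}^{m\times n}$ and $B\in\mathbb{R}^{p\times n}$ form a
\emph{regular} pair, which means that their null spaces satisfy
$\N(A)\cap\N(B)=\{0\}$. Put $q_1=\dim\N(A)$, $q_2=\dim\N(B)$ and
$q=n-q_1-q_2$. The GSVD \cite{PS} reads $U^TAX=\Sigma_A$, $V^TBX=\Sigma_B$,
where $U$ and $V$ are orthogonal, $X$ is nonsingular, and
\[
 \Sigma_A^T\Sigma_A=I-\Sigma_B^T\Sigma_B
 =\Lambda:=\diag\{\alpha_1^2,\dots,\alpha_q^2,0_{q_1},I_{q_2}\},
 \qquad 0<\alpha_i<1 .
\]
All that we use of it is
\begin{equation}\label{gsvd}
 X^TA^TAX=\Lambda,\qquad X^TB^TBX=I-\Lambda .
\end{equation}
With $\beta_i=\sqrt{1-\alpha_i^2}$, the numbers $\sigma_i=\alpha_i/\beta_i$,
$i=1,\dots,q$, are the \emph{nontrivial} generalized singular values of
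$(A,B)$. The remaining ones are zero or infinite.

Huang and Jia \cite{HJ} propose a cross-product free Jacobi--Davidson type
method, called CPF-JDGSVD, for computing a partial GSVD. Their main convergence
result \cite[Theorem~2.3]{HJ} bounds the error of an approximate generalized
singular value $\theta$ by a multiple of the residual norm. The bound takes one
of three forms, according to the position of $\theta$ relative to two
thresholds. Their proof diagonalizes $A^TA-\theta^2B^TB$ and then determines
\begin{equation}\label{oldmin}
 \min\Big\{1,\ \theta^2,\ \min_{1\le i\le q}
 \frac{|\sigma_i^2-\theta^2|}{1+\sigma_i^2}\Big\}
\end{equation}
in each range of $\theta$. The middle range takes four sign cases, and the two
outer ranges need two further verifications, which are left to the reader. We
know of no other proof of this three-part statement.

The first half of that proof is classical. It is the argument behind the
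Krylov--Weinstein residual bound for symmetric matrices and definite pencils;
see Parlett \cite[Chapters~4 and~15]{Par}. Zwaan and Hochstenbach
\cite[Section~6]{ZH} carry several Hermitian error bounds over to the GSVD.
They, and later Jia and Zhang \cite{JZ}, also work with the eigenvalues of the
pencil $(A^TA,A^TA+B^TB)$, which are the diagonal entries of $\Lambda$. We use
both the classical argument and this choice of variable.

Jia and Li \cite{JL} relate the accuracy of an inner solve in the
Jacobi--Davidson method to that of the resulting expansion vector. Huang and
Jia adapt this analysis to the SVD in \cite{HJsvd} and to the GSVD in
\cite[Theorem~3.2]{HJ}. The proof of the latter theorem uses the explicit
solution of the correction equation, a Schur-like decomposition, an eigenvector
bound of Jia and Stewart \cite{JS}, and two orthogonal splittings.

In this paper we observe that, in the variable $\sigma^2/(1+\sigma^2)$, the two
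thresholds are the midpoints of the first and last gaps of the set
\begin{equation}\label{defE}
 \E=\{0,\alpha_1^2,\dots,\alpha_q^2,1\}.
\end{equation}
The three hypotheses of the theorem therefore only record which point of $\E$
is nearest to the approximation, and none of the six verifications concerning
\eqref{oldmin} is needed. We also prove \cite[Theorem~3.2]{HJ} without any of
the four ingredients just listed. Both proofs rest on \eqref{gsvd} alone. The
third theorem of \cite{HJ}, a condition number estimate for the correction
equation, is not considered here.

Section~\ref{sec:outer} proves the residual bounds and then examines the two
outer ranges. Section~\ref{sec:inner} treats the inner iterations.
Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes.

Throughout, $\|\cdot\|$ is the $2$-norm and $(A,B)$ is regular with $q\ge1$.
The subscripts $\min$ and $\max$ on $\sigma$ and $\alpha$ refer to the extreme
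values over $i=1,\dots,q$. Results of \cite{HJ,JL,ZH} are numbered as in the
arXiv versions.

\section{Residual bounds for the outer iterations}\label{sec:outer}

The extraction step of CPF-JDGSVD takes a vector $\tilde x$ from a searching
subspace $\X\subset\mathbb{R}^n$ and returns an approximate GSVD component
$(\tilde\alpha,\tilde\beta,\tilde u,\tilde v,\tilde x)$ with
\begin{equation}\label{approx}
 A\tilde x=\tilde\alpha\tilde u,\quad B\tilde x=\tilde\beta\tilde v,\quad
 \|\tilde u\|=\|\tilde v\|=1,\quad
 \tilde\alpha^2+\tilde\beta^2=1,\quad \tilde\alpha,\tilde\beta>0 .
\end{equation}
Positivity holds in \cite{HJ} because the two projected matrices are assumed to
be nonsingular. The approximate generalized singular value and the residual are
\begin{equation}\label{res}
 \theta=\tilde\alpha/\tilde\beta,\qquad
 r=\tilde\beta A^T\tilde u-\tilde\alpha B^T\tilde v
  =(\theta^{-1}A^TA-\theta B^TB)\tilde x .
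\end{equation}
The method also enforces $r\perp\X$, which we do not need. The two thresholds
are
\[
 \theta_-=\frac{\sigma_{\min}}{\sqrt{2+\sigma_{\min}^2}},\qquad
 \theta_+=\sqrt{1+2\sigma_{\max}^2}.
\]

\subsection{The main theorem}\label{sec:main}

The following is \cite[Theorem~2.3]{HJ}, where the three bounds are stated with
the last member of \eqref{chain} in place of $\|X^Tr\|$.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be regular with $q\ge1$, let \eqref{approx} hold, and let $\theta$
and $r$ be given by \eqref{res}.
\begin{enumerate}
\item[\rm(i)] If $\theta_-<\theta<\theta_+$, then some nontrivial generalized
singular value $\sigma$ satisfies
\[
 \frac{|\sigma^2-\theta^2|}{(1+\sigma^2)\theta}\le\|X^Tr\| .
\]
\item[\rm(ii)] If $\theta\ge\theta_+$, then $1/\theta\le\|X^Tr\|$.
\item[\rm(iii)] If $\theta\le\theta_-$, then $\theta\le\|X^Tr\|$.
\end{enumerate}
Moreover,
\begin{equation}\label{chain}
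 \|X^Tr\|\le\|X\|\|r\|\le\frac{\|X\|^2\|r\|}{\|\tilde x\|}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\tilde x=Xz$. By \eqref{gsvd},
$\|z\|^2=\|A\tilde x\|^2+\|B\tilde x\|^2=1$, so $\|\tilde x\|\le\|X\|$ and
\eqref{chain} holds. By \eqref{gsvd} and \eqref{res},
\begin{equation}\label{key}
 X^Tr=g(\Lambda)z,\qquad\text{where}\quad
 g(\lambda)=\frac{\lambda}{\theta}-(1-\lambda)\theta
 =\frac{\lambda-\tilde\alpha^2}{\tilde\alpha\tilde\beta}.
\end{equation}
Since $\Lambda$ is diagonal with entries in $\E$, it follows that
\begin{equation}\label{nearest}
 |g(\lambda)|\le\|X^Tr\|\qquad
 \text{for every point $\lambda$ of $\E$ nearest to $\tilde\alpha^2$}.
\end{equation}
The increasing map $\lambda\mapsto\lambda/(1-\lambda)$ on $(0,1)$ sends
$\tilde\alpha^2$ to $\theta^2$. It sends the midpoints $\alpha_{\min}^2/2$ and
$(1+\alpha_{\max}^2)/2$ of the first and last gaps of $\E$ to
\[
 \frac{\alpha_{\min}^2}{2-\alpha_{\min}^2}=\theta_-^2
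 \qquad\text{and}\qquad
 \frac{1+\alpha_{\max}^2}{1-\alpha_{\max}^2}=\theta_+^2 .
\]
So a nearest point is some $\alpha_i^2=\sigma_i^2/(1+\sigma_i^2)$ in (i), the
point $1$ in (ii), and the point $0$ in (iii). At these points $|g|$ equals
$\frac{|\sigma_i^2-\theta^2|}{(1+\sigma_i^2)\theta}$, $1/\theta$ and $\theta$,
respectively.
\end{proof}

The argument is the same whether or not $0$ and $1$ occur in $\Lambda$, because
adding points to a set cannot increase the distance to it. Thus rank deficiency
of $A$ or $B$ needs no separate treatment. The normalization $\|z\|=1$ also
shows that the factor $\|X\|/\|\tilde x\|$ in the bounds of \cite{HJ} can be
dropped. This factor lies between $1$ and $\|X\|\|X^{-1}\|$.

\subsection{The two outer ranges}\label{sec:ranges}

The proof of the main theorem is complete. We add a consequence of \eqref{key}
that clarifies parts (ii) and (iii): their left-hand sides can be replaced by
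positive constants. The argument is that of the Kato--Temple inequality
\cite{Kato,Temple}.

\begin{proposition}\label{prop:floor}
Under the hypotheses of Theorem~\ref{thm:main}, $\theta\le\theta_-$ implies
$\|X^Tr\|\ge\theta_-$, and $\theta\ge\theta_+$ implies
$\|X^Tr\|\ge1/\theta_+$.
\end{proposition}

\begin{proof}
Put $\mu=\tilde\alpha^2=\|A\tilde x\|^2=z^T\Lambda z$. Each diagonal entry
$\lambda$ of $\Lambda$ satisfies $\lambda^2\ge\alpha_{\min}^2\lambda$, so
\eqref{key} gives
\[
 \|X^Tr\|^2=\frac{z^T\Lambda^2z-\mu^2}{\mu(1-\mu)}
 \ge\frac{\alpha_{\min}^2-\mu}{1-\mu}.
\]
The last quotient decreases in $\mu$ and equals $\theta_-^2$ at
$\mu=\alpha_{\min}^2/2$. Since $\theta\le\theta_-$ means
$\mu\le\alpha_{\min}^2/2$, the first claim follows. Exchanging $A$ and $B$
replaces $r$, $\theta$, $\sigma_i$ and $\theta_-$ by $-r$, $1/\theta$,
$1/\sigma_i$ and $1/\theta_+$, and only permutes the columns of $X$. This gives
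the second claim.
\end{proof}

In \cite{HJ}, parts (ii) and (iii) are interpreted as convergence to an
infinite or zero generalized singular value as $\|r\|\to0$.
Proposition~\ref{prop:floor} shows that, for a fixed pair and under
\eqref{approx}, the residual cannot tend to zero in those ranges. Part (i)
applies as soon as $\|X\|\|r\|<\min\{\theta_-,1/\theta_+\}$. Fang and Jia
\cite[Section~3]{FJ} make a related observation about trivial components in the
joint bidiagonalization method.

\section{Accuracy of the inner iterations}\label{sec:inner}

To expand $\X$, the method sets $\tilde y=(A^TA+B^TB)\tilde x$ and solves the
correction equation
\begin{equation}\label{corr}
 (I-\tilde y\tilde x^T)(A^TA-\xi^2B^TB)(I-\tilde x\tilde y^T)t=-r,
 \qquad t\perp\tilde y .
\end{equation}
The shift $\xi>0$ is either $\theta$ or a fixed target, and it is assumed not
to be a generalized singular value. An approximate solution with relative error
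$\varepsilon$ has the form $\tilde t=t+\varepsilon\|t\|s$ with $\|s\|=1$. Let
$P$ be the orthogonal projector onto $\X^\perp$, and put
\[
 \tilde\varepsilon=\frac{\|P\tilde t-Pt\|}{\|Pt\|},\qquad s_\perp=Ps .
\]
Thus $\tilde\varepsilon$ is the relative error of the expansion vector. As in
\cite{HJ}, define
\[
 L=(A^TA-\xi^2B^TB)^{-1},\quad K=L(A^TA+B^TB),\quad
 \rho=\tilde y^TL\tilde y,\quad K'=X_\perp^TKX_\perp ,
\]
where the columns of $X_\perp$ form an orthonormal basis of the orthogonal
complement of the desired right generalized singular vector. Let
$\sep(\rho,K')$ be the smallest singular value of $K'-\rho I$.

For $\xi=\theta$, the inequality between the first and last members of
\eqref{inner} below is \cite[Theorem~3.2]{HJ}. For a fixed target it is the
variant stated after that theorem. The conditions $Pt\ne0$ and $s_\perp\ne0$
only say that the quotients in that statement are defined.

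\begin{theorem}\label{thm:inner}
Let \eqref{approx} hold, and let $\xi>0$ not be a generalized singular value of
the regular pair $(A,B)$. If $Pt\ne0$, $s_\perp\ne0$ and $\sep(\rho,K')>0$,
then
\begin{equation}\label{inner}
 \varepsilon\le\frac{\tilde\varepsilon}{\|s_\perp\|}
 \le\frac{2\|K\|}{\sep(\rho,K')\,\|s_\perp\|}\,\tilde\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
Since $\|Pt\|\le\|t\|$,
\begin{equation}\label{contract}
 \tilde\varepsilon=\varepsilon\|s_\perp\|\frac{\|t\|}{\|Pt\|}
 \ge\varepsilon\|s_\perp\| ,
\end{equation}
which is the first inequality. Let $D=(\Lambda-\xi^2(I-\Lambda))^{-1}$ and
$z=X^{-1}\tilde x$, so that $\|z\|=1$. By \eqref{gsvd}, $L=XDX^T$,
$K=XDX^{-1}$ and $\tilde y=X^{-T}z$. Hence $\rho=z^TDz$ is a convex combination
of the eigenvalues of $K$, and $|\rho|\le\|K\|$. Therefore
$\sep(\rho,K')\le\|K'\|+|\rho|\le2\|K\|$, which gives the second inequality.
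\end{proof}

The equality in \eqref{contract} is also the first step of the proofs of
\cite[Theorem~2]{JL} and \cite[Theorem~3.2]{HJ}. The rest of the proof in
\cite{HJ} bounds $\|Pt\|/\|t\|$ by $2\|K\|/\sep(\rho,K')$. That work can be
omitted, because the former ratio is at most one and the latter is at least
one. In particular, we never use that $t$ solves \eqref{corr}.

\section{Examples}\label{sec:ex}

In both examples $\X=\operatorname{span}\{\tilde x\}$, and the rest of the
approximate component is determined by \eqref{approx}. Since
$\tilde x^Tr=0$, the condition $r\perp\X$ of the method is satisfied.

\begin{example}[The bounds are attained]
Let $0\le a<b\le1$ with $(a,b)\ne(0,1)$, and take
\[
 A=\diag\{\sqrt a,\sqrt b\},\qquad B=\diag\{\sqrt{1-a},\sqrt{1-b}\},\qquad
 \tilde x=\tfrac1{\sqrt2}[1,1]^T .
\]
Then $X$ can be taken to be a permutation matrix, so all members of
\eqref{chain} equal $\|r\|$. Also $\tilde\alpha^2=(a+b)/2$, and \eqref{key}
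gives $\|r\|=|g(a)|=|g(b)|$. If $0<a<b<1$, equality holds in
Theorem~\ref{thm:main}(i) for both generalized singular values. If $b=1$, then
$\theta=\theta_+$ and equality holds in (ii). If $a=0$, then $\theta=\theta_-$
and equality holds in (iii). The last two choices also give equality in
Proposition~\ref{prop:floor}.
\end{example}

\begin{example}[The symmetric eigenvalue problem]
Let $H$ be real symmetric, shifted and scaled so that its eigenvalues
$\lambda_i$ lie in $(0,1)$. Take $A=H^{1/2}$, $B=(I-H)^{1/2}$ and any unit
vector $\tilde x$. Then $X$ is orthogonal, $\alpha_i^2=\lambda_i$, and
$\mu=\tilde\alpha^2=\tilde x^TH\tilde x$ lies in
$[\alpha_{\min}^2,\alpha_{\max}^2]$, so part (i) applies. After multiplication
by $\tilde\alpha\tilde\beta$, both our version and that of \cite{HJ} read
\[
 \min_i|\lambda_i-\mu|\le\|H\tilde x-\mu\tilde x\| .
\]
This is the Krylov--Weinstein bound for a Rayleigh quotient. Every proof of the
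main theorem therefore proves this bound as well. Our proof consists of its
one-line argument \eqref{nearest} and a change of variable.
\end{example}

\section{Conclusions}\label{sec:concl}

For a regular pair with a nontrivial generalized singular value and an
approximation satisfying \eqref{approx}, the three residual bounds of Huang and
Jia express one fact: $\tilde\alpha^2$ lies within
$\tilde\alpha\tilde\beta\|X^Tr\|$ of the set $\E$. The thresholds are the
points at which an endpoint of $[0,1]$ becomes nearest, and beyond them the
residual stays away from zero. Their accuracy relation for the inner iterations
follows from the stronger inequality
$\varepsilon\|s_\perp\|\le\tilde\varepsilon$, which involves no spectral
information.

\end{document}
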